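\documentclass[10pt,reqno]{amsart}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{assumption}[definition]{Assumption}
\newtheorem{problem}[definition]{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\mv}[1]{\boldsymbol{#1}}
\newcommand{\Vh}{V_{\mathrm{harm}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\supp}{\operatorname{supp}}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

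\title{$\HH$-inverses for RBF collocation and the role of ellipticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study symmetric collocation with Mat\'ern kernels of integer Sobolev order. The nodes are arbitrary, provided that the $N$ collocation conditions are non-degenerate and that the separation distance is at least a negative power of $N$. For second-order elliptic boundary value problems with smooth coefficients, on smooth domains in any dimension $d$ and on Lipschitz polyhedra in $\R^3$, we approximate the inverse collocation matrix by $\HH$-matrices of block rank $r$ with error $O(N^{\gamma}\exp(-\sigma r^{1/(d+1)}))$. In the plane, this holds for elliptic systems on Lipschitz domains with arbitrary boundary operators. Accuracy $\epsilon$ is reached with $N\operatorname{polylog}(N/\epsilon)$ operations in exact arithmetic. For data given by a homogeneous constant-coefficient system with independent rows, we prove that such bounds hold for all node sets if and only if the symbol is surjective at every nonzero real frequency. Otherwise, even a fixed small residual can require a block rank that grows like a power of $N$. This happens for divergence-free and curl-free interpolation on anisotropic grids, and for the wave operator on all quasi-uniform nodes.
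\end{abstract}

\maketitle

\section{Introduction}

A main attraction of radial basis functions (RBFs) is that they can interpolate derivatives as easily as values, \cite{Wu92,NW94}. Prescribing a differential equation at some scattered nodes and boundary conditions at others gives the \emph{symmetric collocation method}, \cite{Fas97,FS98}, \cite[Chapter 16]{Wen05}. The same linear systems occur in Gaussian process solvers for PDEs, \cite{CHOS21}, and in divergence-free and curl-free interpolation, \cite{NW94}. They are dense and ill-conditioned, which limits the size of the problems that can be treated.

Hierarchical matrices, \cite{GH03,Hac15}, remove this limit if the \emph{inverse} of the system matrix is close to a blockwise low-rank matrix. This property is known for finite element matrices, \cite{BH03,FMP15}, and for boundary element matrices, \cite{FMP16}. Angleitner, Faustmann and Melenk \cite{AFM21} established it for the interpolation of point values by Mat\'ern kernels and polyharmonic splines. Their theorem allows strongly non-uniform nodes, for a simple reason: a function that vanishes at the nodes still does so after multiplication by a cut-off function. For derivative data this is false, and the Caccioppoli inequality on which \cite{AFM21} rests is lost.

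Sparse Cholesky factorizations, \cite{SSO21}, meet a similar obstacle. Chen, Owhadi and Sch\"afer \cite{COS25} extended their analysis to derivative data on homogeneously distributed nodes, provided that point values are included at all nodes and are ordered first. The collocation matrix of a PDE contains no interior point values, and for this matrix they use the factorization as a preconditioner without such a bound. We are not aware of a proof that its inverse is data-sparse, or of a solver for it with guaranteed log-linear complexity.

In this paper we show, for Mat\'ern kernels of integer Sobolev order, that the deciding property is ellipticity.
\begin{itemize}
\item If the continuous problem is locally solvable without loss of derivatives, away from an exceptional set of dimension at most one, then the inverse collocation matrix can be approximated at a root-exponential rate in the block rank (Theorem~\ref{T:main}). This covers second-order elliptic problems on smooth domains and on three-dimensional polyhedra. No fill distance or mesh ratio enters.
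\item In the same situation, the approximant can be computed in $N\operatorname{polylog}(N/\epsilon)$ operations (Theorem~\ref{T:alg}).
\item For homogeneous constant-coefficient systems, surjectivity of the symbol is necessary as well as sufficient for such a bound to hold on all node sets (Theorem~\ref{T:lower} and Corollary~\ref{C:iff}). In particular, the theorem of \cite{AFM21} does not extend to divergence-free or curl-free kernels, although their system matrices are as compressible as those of scalar kernels.
\end{itemize}

The proofs use three ideas. First, we regard the coefficient vector of the solution as a distribution and estimate it in a negative Sobolev norm, together with the solution itself. This closes the Caccioppoli argument. Second, the solution inside a sphere is determined by its values near the sphere, and a typical sphere meets a one-dimensional set so rarely that no regularity theory is needed at edges or corners. Third, a symbol that is not surjective yields a conservation law on each of many parallel sheets, and each sheet carries one number across the domain. The iteration of a local estimate goes back to \cite{BH03}, and our dual functions are adapted from \cite{AFM21}. Without an exceptional set we obtain the exponent $1/d$ in place of $1/(d+1)$; for local solutions of PDEs this improvement is due to Ma \cite{Ma23}.

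Section~\ref{S:results} introduces the collocation problem and states the results. Section~\ref{S:proofs} contains the proofs: the approximation theorem in Sections~\ref{S:dual}--\ref{S:together}, the verification of its hypothesis in Section~\ref{S:solv}, the algorithm in Section~\ref{S:alg} and the lower bound in Section~\ref{S:lower}. Section~\ref{S:examples} collects examples.

As for notation, $a\lesssim b$ means $a\le Cb$, and $a\eqsim b$ means $a\lesssim b\lesssim a$. Constants may depend on the kernel, the operators, the geometry and the constants in our definitions and assumptions. They never depend on $N$, on the positions of the nodes, on the rank $r$ or on the shift $t$ used below. Matrices and coefficient vectors are set in boldface. We write $B(z,R)$ for open Euclidean balls and $B_R:=B(0,R)$. For $s\in\N_0$, $\delta\in(0,1]$ and an open set $\omega$, let
\[
\|v\|_{s,\delta,\omega}^2:=\sum_{l=0}^{s}\delta^{2(l-s)}|v|_{H^l(\omega)}^2 .
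\]
We omit $\omega$ if $\omega=\R^d$.

\section{Main results}\label{S:results}

\subsection{The collocation problem}

\begin{definition}\label{D:space}
Let $d,q,k\in\N$ and $b>0$. The \emph{native space} is $V:=H^k(\R^d)^q$, with the inner product
\[
a(u,v):=\sum_{l=0}^k\binom{k}{l}b^{2(k-l)}\sum_{|\alpha|=l}\frac{l!}{\alpha!}\langle D^\alpha u,D^\alpha v\rangle_{L^2(\R^d)}
\]
and the norm $\|\cdot\|_a$. Let $Q\subseteq\R^d$ be a closed cube. For $i\in\{1,\dots,p\}$ we fix a compact set $\Gamma_i\subseteq Q$ and a scalar-valued operator
\[
\LL_iv:=\sum_{|\alpha|\le m_i}\mu_{i\alpha}\cdot D^\alpha v,\qquad s_i:=k-m_i>d/2 .
\]
The coefficients $\mu_{i\alpha}\in C^\infty(\R^d)^q$ and all their derivatives are bounded. We set $\LL:=(\LL_1,\dots,\LL_p)$ and $Y:=\prod_iH^{s_i}(\R^d)$, with the norms $\|g\|_{Y,\delta}^2:=\sum_i\|g_i\|_{s_i,\delta}^2$.
\end{definition}

For a boundary value problem, $\LL_1$ is the differential operator, $\Gamma_1=\overline\Omega$, and the other $\LL_i$ are boundary operators on parts $\Gamma_i$ of $\partial\Omega$. The reproducing kernel of each component of $V$ is the \emph{Mat\'ern function}
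\begin{equation}\label{E:phi}
\phi(x)=\frac{(4\pi)^{-d/2}}{(k-1)!}\int_0^\infty \tau^{k-d/2-1}e^{-b^2\tau}e^{-x\cdot x/(4\tau)}\,d\tau ,
\end{equation}
the fundamental solution of $(b^2-\Delta)^k$. The formula shows that $\phi$ extends to a bounded holomorphic function on $\{x\in\mathbb{C}^d\,|\,\operatorname{Re}(x\cdot x)>0\}$.

\begin{definition}\label{D:nodes}
Let $N\ge3$. For $n\in\{1,\dots,N\}$, let $i_n\in\{1,\dots,p\}$ and let $x_n\in\Gamma_{i_n}$ be a \emph{node}. Several indices may share a node. The \emph{collocation functionals}, the \emph{evaluation operator} and the \emph{separation distance} are
\[
\lambda_n(v):=(\LL_{i_n}v)(x_n),\qquad E_Nv:=(\lambda_n(v))_{n=1}^N,\qquad
h:=\tfrac12\min\big(\{1\}\cup\{|x_n-x_{n'}|\;|\;x_n\ne x_{n'}\}\big).
\]
We consider families of such data that satisfy the following, with constants independent of $N$.
\begin{enumerate}
\item \emph{Balance:} $h\gtrsim N^{-\sigma_{\mathrm{card}}}$ for some $\sigma_{\mathrm{card}}>0$.
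\item \emph{Non-degeneracy:} For each $n$ there is an $\R^q$-valued polynomial $\pi_n$ of degree at most $k$, with bounded coefficients and without terms of degree less than $m_{i_n}$, such that $\lambda_{n'}(\pi_n(\cdot-x_n))=\delta_{nn'}$ whenever $x_{n'}=x_n$.
\end{enumerate}
\end{definition}

Condition (1) is the one used in \cite{AFM21}. Condition (2) concerns one node at a time. It holds, with homogeneous $\pi_n$, if the operators collocated at a node have the same order $m$ and their vectors of leading coefficients $(\mu_{i\alpha}(x_n))_{|\alpha|=m}$ are uniformly linearly independent. In particular, it holds if the nodes are pairwise distinct and the principal part of each $\LL_i$ vanishes nowhere on $\Gamma_i$.

\begin{problem}\label{P:coll}
Given $\mv f\in\R^N$, find the function $u\in V$ of minimal norm $\|u\|_a$ with $E_Nu=\mv f$.
\end{problem}

The Riesz representer of $\lambda_n$ is $\phi_n:=\sum_\alpha(-1)^{|\alpha|}\mu_{i_n\alpha}(x_n)(D^\alpha\phi)(\cdot-x_n)$. With $\Phi\mv c:=\sum_n\mv c_n\phi_n$, the solution of Problem~\ref{P:coll} is $u=\Phi\mv c$, where $\mv A\mv c=\mv f$ and
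\begin{equation}\label{E:A}
\mv A_{nn'}:=a(\phi_n,\phi_{n'})=\sum_{\alpha,\beta}(-1)^{|\beta|}\,\mu_{i_n\alpha}(x_n)\cdot\mu_{i_{n'}\beta}(x_{n'})\,(D^{\alpha+\beta}\phi)(x_n-x_{n'}).
\end{equation}
We call $\mv A$ the \emph{collocation matrix}. It is symmetric and, by Lemma~\ref{L:dual} below, positive definite.

\subsection{Local solvability}

Our hypothesis on the operators does not involve the nodes.

\begin{assumption}\label{A:solv}
There are a closed \emph{exceptional set} $\EE\subseteq Q$ and constants $\delta_0\in(0,1]$ and $C>0$ with the following properties, where $\dist(z,\emptyset):=\infty$.
\begin{enumerate}
\item \emph{Solvability:} Let $z\in\R^d$ and $0<\delta\le\delta_0\min\{1,\dist(z,\EE)\}$. For every $g\in Y$ there is $w\in V$ such that
\[
\LL_iw=g_i\ \text{ on }\Gamma_i\cap B(z,\delta)\ \text{ for all }i,\qquad \|w\|_{k,\delta}\le C\|g\|_{Y,\delta}.
\]
\item \emph{Thinness:} For $z\in\R^d$ and $0<\delta\le R$, the set $\EE\cap B(z,R)$ can be covered by at most $CR/\delta$ balls of radius $\delta$.
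\end{enumerate}
\end{assumption}

Neither uniqueness nor global solvability is required. Finite unions of segments or of compact Lipschitz graphs over intervals are thin.

\begin{definition}\label{D:pw}
A domain $\Omega\subseteq Q$ is \emph{piecewise smooth} with exceptional set $\EE\subseteq\partial\Omega$ if $\EE$ is closed and thin, and if $\partial\Omega$ is a finite union of compact \emph{faces} $F$ with the following property. There are $c>0$ and open sets $\Omega_F$ with $C^\infty$-boundary such that, for every $x\in\partial\Omega\setminus\EE$, the ball $B(x,c\min\{1,\dist(x,\EE)\})$ meets only one face $F$, and $\Omega$ coincides with $\Omega_F$ in this ball.
\end{definition}

Bounded smooth domains in any dimension are piecewise smooth with $\EE=\emptyset$. Lipschitz polyhedra in $\R^3$ are piecewise smooth as well: triangulate the boundary, let $\EE$ be the union of the edges, and take half-spaces for $\Omega_F$.

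We say that operators $\LL_1,\dots,\LL_{p_0}$ of a common order $m$ have \emph{surjective symbol} on a set $\Gamma$ if the $p_0\times q$ matrix with rows $\sum_{|\alpha|=m}\mu_{i\alpha}(x)\xi^\alpha$ has rank $p_0$ for all $x\in\Gamma$ and $\xi\in\R^d\setminus\{0\}$. For $p_0=q$ this is ellipticity. The next lemma is proved in Section~\ref{S:solv}.

\begin{lemma}\label{L:examples}
Assumption~\ref{A:solv} holds in each of the following cases.
\begin{enumerate}
\item All $\Gamma_i$ equal one set $\Gamma$, and $\LL$ has surjective symbol on $\Gamma$. Here $\EE=\emptyset$.
\item $d=2$ and $\Omega\subseteq Q$ is a Lipschitz domain. The operators $\LL_1,\dots,\LL_{p_0}$ have surjective symbol on $\Gamma_1=\dots=\Gamma_{p_0}=\overline\Omega$. The remaining operators are arbitrary, with $\Gamma_i\subseteq\partial\Omega$. Here $\EE=\partial\Omega$.
\item $q=1$ and $\Omega$ is piecewise smooth with exceptional set $\EE$. On $\Gamma_1=\overline\Omega$, the operator is $\LL_1v=-\operatorname{div}(\Theta\nabla v)$ plus lower-order terms, where $\Theta$ is symmetric positive definite on $\overline\Omega$. The other sets $\Gamma_i$ are the faces. Each face $F$ carries either the Dirichlet operator $v\mapsto v$ or a Neumann or Robin operator $v\mapsto n_F\cdot\Theta\nabla v+\beta_Fv$, where $n_F$ extends the unit normal of $\Omega_F$.
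\end{enumerate}
\end{lemma}

\subsection{Hierarchical matrices}

We use the geometrically balanced clustering of \cite{GH03}. The cube $Q$ is divided recursively into $2^d$ congruent subcubes. A node on a common face is assigned to one of them.

\begin{definition}\label{D:H}
Fix $\sigma_{\mathrm{adm}}>0$ and $\sigma_{\mathrm{small}}\ge p$. Let $Q_I,Q_J$ be subcubes of the same size, with nonempty index sets $I,J$. The block $(I,J)$ is \emph{admissible} if $\diam Q_I\le\sigma_{\mathrm{adm}}\dist(Q_I,Q_J)$, and \emph{small} if $\min\{\#I,\#J\}\le\sigma_{\mathrm{small}}$. Starting from the pair $(Q,Q)$, we replace every block that is neither admissible nor small by the blocks of the next level that it contains. This yields a partition $\PP$. The set $\HH(\PP,r)$ consists of the $N\times N$ matrices that have rank at most $r$ on every admissible block of $\PP$.
\end{definition}

All cubes that occur have diameter $\gtrsim h$. Hence there are $O(\ln N)$ levels, and a matrix in $\HH(\PP,r)$ can be stored and applied at cost $O(rN\ln N)$.

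\subsection{The main results}

Throughout, $\Lambda:=1$ if $\EE=\emptyset$, and $\Lambda:=\ln N$ otherwise.

\begin{theorem}\label{T:main}
Let the collocation data be as in Definitions~\ref{D:space} and~\ref{D:nodes}, and let Assumption~\ref{A:solv} hold. There are $\sigma,\gamma>0$ such that, for every $t\ge0$ and $r\in\N$, some $\mv M\in\HH(\PP,r)$ satisfies
\[
\|(\mv A+t\mv I)^{-1}-\mv M\|_F\lesssim Nh^{-5k}\exp\big(-\sigma(r/\Lambda)^{1/d}\big)\lesssim N^{\gamma}\exp\big(-\sigma r^{1/(d+1)}\big).
\]
\end{theorem}

The Frobenius norm $\|\cdot\|_F$ dominates the spectral norm $\|\cdot\|_2$. The case $t=0$ is Problem~\ref{P:coll}, and $t>0$ corresponds to regularized collocation. The uniformity in $t$ also leads to an algorithm. We count operations in exact arithmetic. Evaluating a coefficient or a derivative of $\phi$ has unit cost and, as is customary, a singular value decomposition of an $n\times n$ matrix costs $O(n^3)$.

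\begin{theorem}\label{T:alg}
Under the assumptions of Theorem~\ref{T:main}, let $\epsilon\in(0,1)$. A matrix $\mv M\in\HH(\PP,r)$ with $r\lesssim\ln^{d+1}(N/\epsilon)$ and $\|\mv A^{-1}-\mv M\|_2\le\epsilon$ can be computed deterministically in $O(N\ln^{c}(N/\epsilon))$ operations, where $c$ depends only on $d$.
\end{theorem}

We turn to the converse. Let $P(\xi)$ be a real $p\times q$ matrix of homogeneous polynomials of degree $m\ge1$ whose rows are linearly independent over $\R$. Let $k>m+d/2$ and $\LL:=P(D)$. By \emph{$P$-data} on a finite subset of $Q$ we mean that all $p$ rows of $\LL$, and no other functionals, are collocated at each of its points. Such data are non-degenerate. Let
\[
d_0:=\max\{\dim W\,|\,W\subseteq\R^d\text{ a subspace, }\nu^TP|_W=0\text{ for some }\nu\in\R^p\setminus\{0\}\}.
\]
By homogeneity, $d_0=0$ if and only if the symbol is surjective. Since the rows are independent, $d_0\le d-1$.

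\begin{theorem}\label{T:lower}
Suppose that $d_0\ge1$, and set
\[
\theta:=\frac{d_0}{d}\cdot\frac{2k-2m-d_0}{2k-d_0}>0 .
\]
Consider $P$-data on one of the following families of node sets:
\begin{enumerate}
\item[(a)] the anisotropic tensor grids \eqref{E:grid}, which satisfy the balance condition;
\item[(b)] if $p=1$, any quasi-uniform family in a nonempty open set $\Omega\subseteq Q$, i.e., nodes in $\Omega$ with $\sup_{x\in\Omega}\min_n|x-x_n|\lesssim h$.
\end{enumerate}
Then there are $\epsilon_0,c>0$ such that, for all sufficiently large $N$,
\[
\|\mv I-\mv A\mv M\|_2\ge\epsilon_0\qquad\text{for all }\mv M\in\HH(\PP,r)\text{ with }r\le cN^{\theta}.
\]
\end{theorem}

\begin{corollary}\label{C:iff}
For $P$-data, the following are equivalent.
\begin{enumerate}
\item $P(\xi)$ has rank $p$ for all $\xi\in\R^d\setminus\{0\}$.
\item For every family of node sets in $Q$ that satisfies the balance condition, there are $\beta,\gamma,\sigma>0$ such that $\inf_{\mv M\in\HH(\PP,r)}\|\mv A^{-1}-\mv M\|_2\lesssim N^\gamma\exp(-\sigma r^\beta)$ for all $N$ and $r$.
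\end{enumerate}
\end{corollary}

\section{Proof of main results}\label{S:proofs}

\subsection{Scaling and dual functions}\label{S:dual}

A coefficient vector acts on $g\in Y$ by $\langle\mv c,g\rangle:=\sum_n\mv c_n\,g_{i_n}(x_n)$. By the definition of the $\phi_n$,
\begin{equation}\label{E:riesz}
a(\Phi\mv c,v)=\langle\mv c,\LL v\rangle\quad\text{for all }v\in V,\qquad E_N\Phi\mv c=\mv A\mv c,\qquad\|\Phi\mv c\|_a^2=\mv c^T\mv A\mv c .
\end{equation}
A ball $B(z,\delta)$ with $\delta\le1$ is mapped to $B_1$ by $\hat x:=(x-z)/\delta$. For $v\in V$, $g\in Y$ and $\mv c\in\R^N$, set
\begin{equation}\label{E:scale}
\begin{gathered}
\hat v(\hat x):=\delta^{d/2-k}v(x),\qquad\hat g_i(\hat x):=\delta^{d/2-s_i}g_i(x),\qquad\hat{\mv c}_n:=\delta^{s_{i_n}-d/2}\mv c_n,\\
\hat\LL_i:=\sum_{|\alpha|\le m_i}\delta^{m_i-|\alpha|}\mu_{i\alpha}(z+\delta\,\cdot)\cdot D^\alpha .
\end{gathered}
\end{equation}
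Then $\hat\LL\hat v=\widehat{\LL v}$, the pairing $\langle\cdot,\cdot\rangle$ is unchanged, and the norms $\|\cdot\|_{k,\delta}$ and $\|\cdot\|_{Y,\delta}$ become the standard ones. Moreover $a(u,v)=\hat a(\hat u,\hat v)$, where $\hat a$ arises from $a$ by replacing $b$ with $\delta b$. The coefficients of $\hat a$ and $\hat\LL$, and each of their derivatives, are bounded uniformly in $z$ and $\delta$. We also record the scaled Sobolev inequality
\begin{equation}\label{E:sob}
|g_i(x)|\lesssim\delta^{s_i-d/2}\|g_i\|_{s_i,\delta,B(x,\delta)} .
\end{equation}

\begin{lemma}\label{L:dual}
Let $s:=\max_is_i\le k$.
\begin{enumerate}
\item For $0<\delta\le h$ there are $\psi_n^\delta\in C_0^\infty(B(x_n,\delta))^q$ with $\lambda_{n'}(\psi^\delta_n)=\delta_{nn'}$ and $\|\psi_n^\delta\|_{k,\delta}\lesssim\delta^{d/2-s_{i_n}}$.
\item For all $\mv c\in\R^N$, we have $|\mv c_n|\lesssim h^{d/2-s_{i_n}}\|\Phi\mv c\|_{H^k(B(x_n,h))}$.
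\item The matrix $\mv A$ is positive definite, $\|\mv A^{-1}\|_2\lesssim h^{d-2s}$, and $\|\mv A\|_2\lesssim N\lesssim h^{-d}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\kappa\in C_0^\infty(B_1)$ equal $1$ near the origin, and set $\psi_n^\delta(x):=\pi_n(x-x_n)\,\kappa((x-x_n)/\delta)$. Its derivatives of order $l$ are $O(\delta^{m_{i_n}-l})$, and its support contains no other node. This gives (1). Item (2) follows from $\mv c_n=a(\Phi\mv c,\psi_n^h)$. By non-degeneracy, at most $p$ indices share a node, so every point lies in at most $p$ of the balls $B(x_n,h)$. Hence $N\lesssim h^{-d}$, and summing (2) gives $\|\mv c\|_2^2\lesssim h^{d-2s}\mv c^T\mv A\mv c$. Finally, the entries of $\mv A$ are bounded.
\end{proof}

From here to the end of Section~\ref{S:together}, Assumption~\ref{A:solv} is in force. We define the \emph{local scale}
\[
\varrho(z):=\max\big\{h,\ \delta_0\min\{1,\dist(z,\EE)\}\big\}\in[h,1].
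\]
This function has Lipschitz constant at most $1$. At the nodes, the equation $\LL w=g$ can be solved up to this scale everywhere, including on $\EE$.

\begin{lemma}\label{L:nodal}
Let $0<\delta\le\varrho(z)$ and $g\in Y$. There is $w\in V$ with $\|w\|_{k,\delta}\lesssim\|g\|_{Y,\delta}$ and $\lambda_n(w)=g_{i_n}(x_n)$ for all $x_n\in B(z,\delta)$.
\end{lemma}

\begin{proof}
For $\delta>h$ this follows from Assumption~\ref{A:solv}. For $\delta\le h$, at most $p$ indices satisfy $x_n\in B(z,\delta)$. Let $w$ be the sum of $g_{i_n}(x_n)\psi_n^\delta$ over these indices, and use \eqref{E:sob} and Lemma~\ref{L:dual}.
\end{proof}

\subsection{The space $\Vh(\omega)$}

Fix $t\ge0$. For an open set $\omega\subseteq\R^d$, let
\[
\Vh(\omega):=\{\mv c\in\R^N\,|\,((\mv A+t\mv I)\mv c)_n=0\text{ for all }n\text{ with }x_n\in\omega\}.
\]
The only property of this space that we use is the sign condition
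\begin{equation}\label{E:sign}
\mv c_n\,\lambda_n(\Phi\mv c)=-t\mv c_n^2\le0\qquad\text{for }\mv c\in\Vh(\omega)\text{ and }x_n\in\omega .
\end{equation}
We measure a coefficient vector by the local negative norms
\[
|\mv c|_{j,\delta,\omega}:=\sup\Big\{\langle\mv c,g\rangle\;\Big|\;g\in\prod_iH_0^{s_i+j}(\omega),\ \sum_i\|g_i\|^2_{s_i+j,\delta}\le1\Big\},\qquad j\in\{0,1\},
\]
where $g$ is extended by zero. The quantity to be iterated is
\[
\NN_\delta(\mv c,\omega):=\|\Phi\mv c\|_{k,\delta,\omega}+|\mv c|_{0,\delta,\omega}.
\]
The following pair of estimates takes the place of the Caccioppoli inequality.

\begin{lemma}\label{L:cacc}
Let $0<\delta\le\varrho(z)$, $B:=B(z,\delta)$, $\mv c\in\Vh(B)$ and $u:=\Phi\mv c$. Then
\begin{align}
\|u\|^2_{k,\delta,B(z,\delta/2)}&\lesssim\NN_\delta(\mv c,B)\;\delta^{-1}\|u\|_{k-1,\delta,B},\label{E:c1}\\
|\mv c|_{0,\delta,B(z,\delta/4)}&\lesssim\|u\|_{k,\delta,B(z,\delta/2)}+\delta^{-1}|\mv c|_{1,\delta,B}.\label{E:c2}
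\end{align}
\end{lemma}

\begin{proof}
Both estimates, the first identity in \eqref{E:riesz}, the inequality in \eqref{E:sign} and the conclusion of Lemma~\ref{L:nodal} are invariant under \eqref{E:scale}. We therefore work on $B_1$ with standard norms and omit the hats. For a fixed $\chi\in C_0^\infty(B_1)$, the commutator $[\LL_i,\chi]v:=\LL_i(\chi v)-\chi\LL_iv$ has order at most $m_i-1$, and it vanishes if $m_i=0$. Its coefficients are supported in $\supp\chi$. Hence
\begin{equation}\label{E:comm}
\|[\LL_i,\chi]v\|_{H^{s_i+j}(\R^d)}\lesssim\|v\|_{H^{k-1+j}(B_1)},\qquad j\in\{0,1\}.
\end{equation}

For \eqref{E:c1}, choose $\chi\ge0$ with $\chi=1$ on $B_{1/2}$. Expand $a(u,\chi u)$ by the Leibniz rule. The terms without derivatives of $\chi$ are nonnegative, so
\[
a(u,\chi u)\ge|u|^2_{H^k(B_{1/2})}-C\|u\|_{H^k(B_1)}\|u\|_{H^{k-1}(B_1)} .
\]
On the other hand, \eqref{E:riesz}, \eqref{E:sign} and \eqref{E:comm} with $j=0$ give
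\[
a(u,\chi u)=\sum_n\chi(x_n)\,\mv c_n\lambda_n(u)+\langle\mv c,[\LL,\chi]u\rangle\le C|\mv c|_{0,1,B_1}\|u\|_{H^{k-1}(B_1)} .
\]
Combining the two inequalities and adding $\|u\|^2_{H^{k-1}(B_1)}$ proves \eqref{E:c1}.

For \eqref{E:c2}, let $g\in\prod_iH_0^{s_i}(B_{1/4})$ have norm at most $1$. Take $w$ from Lemma~\ref{L:nodal}, so that $\|w\|_{H^k(\R^d)}\lesssim1$. Now choose $\chi\in C_0^\infty(B_{1/2})$ with $\chi=1$ on $B_{1/4}$. Then $g_{i_n}(x_n)=\chi(x_n)\lambda_n(w)$ for \emph{all} $n$. Using \eqref{E:riesz} and \eqref{E:comm} with $j=1$, we get
\[
\langle\mv c,g\rangle=\langle\mv c,\chi\LL w\rangle=a(u,\chi w)-\langle\mv c,[\LL,\chi]w\rangle\lesssim\|u\|_{H^k(B_{1/2})}+|\mv c|_{1,1,B_1}.\qedhere
\]
\end{proof}

\subsection{The single- and multi-step estimates}

A bounded number of linear conditions makes the weak norms in Lemma~\ref{L:cacc} small.

\begin{lemma}\label{L:single}
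For every $\eta>0$ there is $n_\eta\in\N$, independent of the nodes and of $t$, with the following property. For all $z$ and $0<\delta\le\varrho(z)$ there is a subspace $Z\subseteq\R^N$ of codimension at most $n_\eta$ such that
\[
\NN_\delta(\mv c,B(z,\delta/4))\le\eta\,\NN_\delta(\mv c,B(z,\delta))\qquad\text{for all }\mv c\in Z\cap\Vh(B(z,\delta)).
\]
\end{lemma}

\begin{proof}
The embeddings
\[
H^k(B_1)^q\subseteq H^{k-1}(B_1)^q,\qquad\prod_iH^{-s_i}(B_1)\subseteq\prod_iH^{-s_i-1}(B_1)
\]
are compact. For $\epsilon\in(0,1)$, each of them therefore has norm at most $\epsilon$ on a closed subspace of finite codimension. These two subspaces depend only on $\epsilon,d,q,k$ and the $s_i$. Let $Z$ consist of all $\mv c$ for which $\widehat{\Phi\mv c}|_{B_1}$ lies in the first and the functional $\langle\hat{\mv c},\cdot\rangle$ lies in the second. For $\mv c\in Z$ and $B:=B(z,\delta)$ we then have
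\[
\delta^{-1}\|\Phi\mv c\|_{k-1,\delta,B}+\delta^{-1}|\mv c|_{1,\delta,B}\le\epsilon\,\NN_\delta(\mv c,B).
\]
If also $\mv c\in\Vh(B)$, Lemma~\ref{L:cacc} yields $\NN_\delta(\mv c,B(z,\delta/4))\le C\sqrt\epsilon\,\NN_\delta(\mv c,B)$. Choose $\epsilon$ with $C\sqrt\epsilon\le\eta$.
\end{proof}

\begin{lemma}\label{L:multi}
Let $0<R\le\varrho(z)/4$ and $L\in\N$. There is a subspace $Z\subseteq\R^N$ of codimension $\lesssim L^d$ such that
\[
\|\Phi\mv c\|_{H^k(B(z,R))}\lesssim R^{-k}e^{-L/2}\big(\|\Phi\mv c\|_a+\|\mv c\|_1\big)\qquad\text{for all }\mv c\in Z\cap\Vh(B(z,2R)).
\]
\end{lemma}

\begin{proof}
Let $\delta:=R/(4L)$ and $\mathcal G:=\frac{\delta}{8\sqrt d}\Z^d$. The balls $B(y,\delta/8)$, $y\in\mathcal G$, cover $\R^d$. Hence there is a smooth partition of unity, subordinate to the balls $B(y,\delta/4)$, whose derivatives of order $l$ are $O(\delta^{-l})$. Put $\NN(y):=\NN_\delta(\mv c,B(y,\delta/4))$. Splitting the test functions in the negative norm with this partition gives
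\[
\NN_\delta(\mv c,B(y,\delta))\le C_0\max\{\NN(y')\,|\,y'\in\mathcal G,\ |y'-y|\le2\delta\},
\]
with $C_0$ independent of $\delta$.

There are $O(L^d)$ points $y\in\mathcal G\cap B(z,3R/2)$. Each of them satisfies $\varrho(y)\ge2R\ge\delta$ and $B(y,\delta)\subseteq B(z,2R)$. Let $Z$ be the intersection of the corresponding subspaces from Lemma~\ref{L:single}, with $\eta:=1/(2C_0)$. For $\mv c\in Z\cap\Vh(B(z,2R))$ and all these $y$,
\[
\NN(y)\le\tfrac12\max\{\NN(y')\,|\,y'\in\mathcal G,\ |y'-y|\le2\delta\}.
\]
Since $R+2L\delta=3R/2$, this can be applied $L$ times, starting from any $y\in\mathcal G\cap B(z,R+\delta)$. Moreover, $\NN(y')\lesssim\delta^{-k}\|\Phi\mv c\|_a+\|\mv c\|_1$ for every $y'$, by \eqref{E:sob}. Summing over the starting points, we obtain
\[
\|\Phi\mv c\|_{H^k(B(z,R))}\lesssim L^d\,2^{-L}(L/R)^k\big(\|\Phi\mv c\|_a+\|\mv c\|_1\big).
\]
It remains to note that $L^{d+k}2^{-L}\lesssim e^{-L/2}$.
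\end{proof}

\subsection{Passing the exceptional set}

Near $\EE$, Lemma~\ref{L:multi} applies only to small balls, and covering an edge would take $O(1/h)$ of them. We show that it suffices to cover a thin shell
\[
\Sigma(z,\rho):=\{x\in\R^d\,|\,\rho-2h<|x-z|<\rho+2h\}.
\]

\begin{lemma}\label{L:shell}
Let $\rho\ge2h$, $\mv c\in\Vh(B(z,\rho))$ and $u:=\Phi\mv c$. Then $\|u\|_{H^k(B(z,\rho))}\lesssim h^{-k/2}\|u\|_{H^k(\Sigma(z,\rho))}$.
\end{lemma}

\begin{proof}
Write $\Sigma:=\Sigma(z,\rho)$. Let $\chi\in C_0^\infty(B(z,\rho+h))$ equal $1$ on $B(z,\rho)$, with derivatives of order $l$ of size $O(h^{-l})$. Then
\[
\|u\|^2_{H^k(B(z,\rho))}\le C\,a(u,\chi u)+C'h^{-k}\|u\|^2_{H^k(\Sigma)},\qquad a(u,\chi u)=\sum_n\mv c_n\lambda_n(\chi u).
\]
By \eqref{E:sign}, the nodes in $B(z,\rho)$ contribute nonpositive terms. The only other nodes that contribute satisfy $\rho\le|x_n-z|<\rho+h$, so that $B(x_n,h)\subseteq\Sigma$. For them, \eqref{E:sob} gives
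\[
|\lambda_n(\chi u)|\lesssim h^{s_{i_n}-d/2}\|u\|_{k,h,B(x_n,h)}\le h^{s_{i_n}-d/2-k}\|u\|_{H^k(B(x_n,h))}.
\]
With Lemma~\ref{L:dual}(2) we get $|\mv c_n\lambda_n(\chi u)|\lesssim h^{-k}\|u\|^2_{H^k(B(x_n,h))}$. These balls overlap at most $p$ times, and the claim follows.
\end{proof}

\begin{lemma}\label{L:cover}
Let $z\in\R^d$ and $8h\le R\le\diam Q$. There is $\rho\in[5R/4,3R/2]$ such that $\Sigma(z,\rho)$ is covered by $O(\Lambda)$ balls $B(y_j,R_j)$ with
\[
h/16\le R_j\le\varrho(y_j)/4,\qquad B(y_j,2R_j)\subseteq B(z,2R).
\]
\end{lemma}

\begin{proof}
All shells in question lie in $B(z,7R/4)$. By Vitali's lemma, this ball is covered by balls $B(y_j,R_j)$ with centers in $B(z,7R/4)$ and radii $R_j:=\frac1{16}\min\{\varrho(y_j),R\}$, such that the $B(y_j,R_j/5)$ are disjoint. They satisfy the two displayed conditions. We claim that
\begin{equation}\label{E:sum}
\sum_jR_j\lesssim\Lambda R .
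\end{equation}
The balls with $16R_j\ge\min\{R,\delta_0\}$ have $R_j\eqsim R$, so there are $O(1)$ of them. Every other ball satisfies $16R_j=\varrho(y_j)<\delta_0$, and therefore $\dist(y_j,\EE)\le16R_j/\delta_0$. In particular, there are no others if $\EE=\emptyset$. Consider those with $R_j\in(\tau/2,\tau]$, where $\tau\le R$. Their centers lie within distance $O(\tau)$ of $\EE\cap B(z,CR)$. By thinness and disjointness, their number is $O(R/\tau)$, and they contribute $O(R)$ to the sum. Only $O(\ln N)$ dyadic values of $\tau$ occur, which proves \eqref{E:sum}.

The ball $B(y_j,R_j)$ meets $\Sigma(z,\rho)$ only if $\rho$ lies in an interval of length $2R_j+4h\le66R_j$. By \eqref{E:sum}, the number of balls that meet the shell is $O(\Lambda)$ on average over $\rho\in[5R/4,3R/2]$. Choose a value of $\rho$ for which it does not exceed the average.
\end{proof}

\subsection{Assembling the approximant}\label{S:together}

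Write $\mv S_t:=(\mv A+t\mv I)^{-1}$.

\begin{lemma}\label{L:block}
Let $0<R\le\diam Q$ and $L\in\N$. Let $I$ and $J$ be index sets whose nodes lie inside $B(z,R)$ and outside $B(z,2R)$, respectively. Then $\mv S_t|_{I\times J}$ differs from a matrix of rank $\lesssim\Lambda L^d$ by $O(h^{-5k}e^{-L/2})$ in the spectral norm.
\end{lemma}

\begin{proof}
If $R<8h$, then $\#I\lesssim1$ and there is nothing to prove. Otherwise, take $\rho$ and the balls $B(y_j,R_j)$ from Lemma~\ref{L:cover}. Let $Z$ be the intersection of the subspaces that Lemma~\ref{L:multi} provides for these balls. Its codimension is $O(\Lambda L^d)$.

Let $\mv f$ be supported in $J$, and suppose that $\mv c:=\mv S_t\mv f$ lies in $Z$. Then $\mv c\in\Vh(B(z,2R))$. Set $u:=\Phi\mv c$. By Lemma~\ref{L:dual}(3) and $\|u\|_a^2\le\mv c^T\mv f$, we have $\|u\|_a+\|\mv c\|_1\lesssim h^{-2k}\|\mv f\|_2$. Since $R+h\le\rho$, Lemmas~\ref{L:dual}(2), \ref{L:shell} and~\ref{L:multi} give in turn
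\[
\|\mv c|_I\|_2\lesssim h^{-k}\|u\|_{H^k(B(z,\rho))}\lesssim h^{-3k/2}\sum_j\|u\|_{H^k(B(y_j,R_j))}\lesssim\Lambda h^{-9k/2}e^{-L/2}\|\mv f\|_2 .
\]
Here $\Lambda\lesssim h^{-1/2}$, because $N\lesssim h^{-d}$. Thus $\mv S_t|_{I\times J}$ has norm $O(h^{-5k}e^{-L/2})$ on a subspace of $\R^J$ of codimension $O(\Lambda L^d)$. Its product with the orthogonal projection onto the complement of this subspace is the required matrix.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}]
On inadmissible blocks we copy $\mv S_t$. For an admissible block $(I,J)$, let $R:=\dist(Q_I,Q_J)/2$. Cover $Q_I$ by $O(1)$ balls of radius $R$ with centers in $Q_I$, split $I$ accordingly, and apply Lemma~\ref{L:block} to each part. For every $L\in\N$, this gives an approximation of rank at most $C_1\Lambda L^d$ with error $O(h^{-5k}e^{-L/2})$. For $L=0$ the zero matrix has the same properties, by Lemma~\ref{L:dual}(3).

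Take $L:=\lfloor(r/(C_1\Lambda))^{1/d}\rfloor$. Then $\mv M\in\HH(\PP,r)$, and every entry of $\mv S_t-\mv M$ is $O(h^{-5k}\exp(-\sigma(r/\Lambda)^{1/d}))$ with $\sigma:=C_1^{-1/d}/2$. This proves the first bound. The second follows from the balance condition and from Young's inequality $r^{1/(d+1)}\le(r/\Lambda)^{1/d}+\Lambda$.
\end{proof}

\subsection{Local solvability (proofs)}\label{S:solv}

We use the Malgrange--Ehrenpreis theorem in the following form, \cite[Sections 10.2 and 10.3]{Hor83}: every nonzero scalar operator with constant coefficients has a fundamental solution $\mathfrak e$ such that convolution with $\mathfrak e$ maps $L^2_{\mathrm{comp}}$ continuously into $L^2_{\mathrm{loc}}$. For real operators we may take $\mathfrak e$ real. Let $T(\xi)$ be a real polynomial matrix with $\det(TT^T)\not\equiv0$, and let $\mathfrak e$ belong to $\det(TT^T)(D)$. For compactly supported $g$, we then have
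\begin{equation}\label{E:right}
T(D)w=g\qquad\text{for}\qquad w:=\big(T^T\operatorname{adj}(TT^T)\big)(D)\,(\mathfrak e*g).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{L:examples}]
Thinness is clear in all three cases. Call operators $\LL_i^*$ and sets $\Gamma_i^*$ a \emph{solvable model} with constant $C_*$ if, for all $g_i\in H^{s_i}(\R^d)$, there is $w\in V$ with $\LL_i^*w=g_i$ on $\Gamma_i^*\cap B_2$ and $\|w\|_{k,1}\le C_*\|g\|_{Y,1}$. Let $\kappa\in C_0^\infty(B_3)$ equal $1$ on $B_2$.

\emph{Step 1: the interior model.} Let $T(D)$ be a homogeneous constant-coefficient system of order $m$ with $p_0$ rows and surjective symbol, and let $\Gamma_i^*=\R^d$. The operator $\det(TT^T)(D)$ is elliptic of order $2mp_0$. By elliptic regularity and the closed graph theorem, $g\mapsto\mathfrak e*(\kappa g)$ is bounded from $H^{k-m}(\R^d)$ to $H^{k-m+2mp_0}(B_3)$. The operator applied to this function in \eqref{E:right} has order $2mp_0-m$. Multiplying the result by $\kappa$ shows that the model is solvable.

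\emph{Step 2: the boundary model.} Let $\mathbb H$ be a half-space and $\Theta_*$ a constant positive definite matrix. Consider $-\operatorname{div}(\Theta_*\nabla\,\cdot)$ on $\overline{\mathbb H}$, with the Dirichlet or the conormal operator on $\partial\mathbb H$. Choose a bounded smooth domain $\Omega_*$ that coincides with $\mathbb H$ in $B_3$ and is not contained in $\overline{B_3}$. Solve the boundary value problem on $\Omega_*$ whose data are $g_1$ and the trace of $g_2$. In the conormal case, first add to $g_1$ a multiple of a fixed bump function supported in $\Omega_*\setminus\overline{B_3}$, so that the compatibility condition holds, and take the solution with mean zero. By the shift theorem on smooth domains, \cite[Chapter 4]{McL00}, the solution is bounded in $H^k(\Omega_*)$ by $C\|g\|_{Y,1}$. Extend it to $\R^d$. As $s_i>d/2$, the equations hold pointwise up to the boundary. Hence this model is solvable too.

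\emph{Step 3: perturbation.} Let $(\LL^*,\Gamma^*)$ be solvable with constant $C_*$. Let $\LL'$ have the same orders, with coefficients so close to those of $\LL^*$ in $C^k(\overline{B_3})$ that $\|\kappa(\LL^*-\LL')w\|_{Y,1}\le\|w\|_{k,1}/(2C_*)$. Starting from $g^0:=g$, let $w^l$ solve the model for $g^l$, and put $g^{l+1}:=\kappa(\LL^*-\LL')w^l$. Then $\LL'_iw^l=g^l_i-g^{l+1}_i$ on $\Gamma_i^*\cap B_2$. The sum $\sum_lw^l$ shows that $(\LL',\Gamma^*)$ is solvable with constant $2C_*$.

\emph{Step 4: blow-up.} Suppose that Assumption~\ref{A:solv}(1) fails. Then there are balls $B(z_j,\delta_j)$ with $\delta_j\le j^{-1}\min\{1,\dist(z_j,\EE)\}$ on which it fails with $C=j$. Each of them meets some $\Gamma_i$, as otherwise $w=0$ would do. We pass to subsequences as needed, and assume that $z_j\to z_*$. The coefficients of the operators $\hat\LL_i$ from \eqref{E:scale} converge, locally with all derivatives, to those of the principal parts frozen at $z_*$.

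In case (1), and whenever the balls do not meet $\partial\Omega$, no boundary operator is involved. This is always so in case (2). Steps 1 and 3 then give a uniform constant for large $j$, which is a contradiction.

There remains case (3) with balls that meet $\partial\Omega$. For large $j$, they meet only one face $F$, which we may take to be fixed, and $\Omega$ coincides with $\Omega_F$ in them. The sets $(\Omega_F-z_j)/\delta_j$ converge locally and smoothly to a half-space $\mathbb H$ with normal $n_F(z_*)$. Thus there are diffeomorphisms of $\R^d$ that map them onto $\mathbb H$ within $B_3$, equal the identity outside a fixed compact set, and tend to the identity with all derivatives. For large $j$, they map $B_1$ into $B_2$. The transformed operators converge to the model of Step 2 with $\Theta_*=\Theta(z_*)$. Step 3 again gives a uniform constant, and hence a contradiction.
\end{proof}

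\subsection{Computing the approximant}\label{S:alg}

We reduce the shift $t$ geometrically and solve each stage by a truncated iteration, following the principle of \cite{HKT08}. Let $\mathcal T_r$ denote a best approximation from $\HH(\PP,r)$ in the Frobenius norm. We need two standard facts.
\begin{enumerate}
\item[(H1)] The partition $\PP$ has bounded sparsity and idempotency constants. Consequently, exact sums and products of two matrices in $\HH(\PP,r)$ have block rank $O(r\ln N)$. They can be computed, and then truncated by $\mathcal T_r$, at a cost of $N$ times a fixed power of $r\ln N$. See \cite{GH03} and \cite[Chapter 7]{Hac15}.
\item[(H2)] For $\eta\in(0,1)$, a matrix $\mv A_{\HH}$ of block rank $O(\ln^d(N/\eta))$ with $\|\mv A-\mv A_{\HH}\|_F\le\eta$ can be computed at cost $N\operatorname{polylog}(N/\eta)$. It is obtained by tensor Chebyshev interpolation of the functions $D^{\alpha+\beta}\phi$ in \eqref{E:A}, \cite[Chapter 4]{Hac15}. Indeed, by \eqref{E:phi} and Cauchy's estimates, these functions are holomorphic and of size $O(h^{-2k})$ on a complex neighborhood of $Q_I-Q_J$ of width $\gtrsim\diam Q_I$ whenever $(I,J)$ is admissible.
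\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{T:alg}]
Choose $t_0\eqsim N$ with $t_0\ge4(\|\mv A\|_2+1)$, and set $t_j:=(7/8)^jt_0$. By Lemma~\ref{L:dual}(3), there is $j_*\lesssim\ln(N/\epsilon)$ with
\[
\|\mv A^{-1}-\mv S_{t_{j_*}}\|_2\le t_{j_*}\|\mv A^{-1}\|_2^2\le\epsilon/2 .
\]
Put $\eta:=5^{-j_*}\epsilon/(16t_0)$, so that $\ln(N/\eta)\lesssim\ln(N/\epsilon)$. By Theorem~\ref{T:main} and (H2), there is $r\lesssim\ln^{d+1}(N/\epsilon)$ such that $\mv A_{\HH}\in\HH(\PP,r)$ and every $\mv S_t$ has Frobenius distance at most $\eta$ from $\HH(\PP,r)$. Consequently,
\[
\|\mathcal T_r\mv X-\mv S_t\|_F\le\|\mathcal T_r\mv X-\mv X\|_F+\|\mv X-\mv S_t\|_F\le2\|\mv X-\mv S_t\|_F+\eta\qquad\text{for all }\mv X .
\]
Suppose that a map $\mathcal F$ and a number $\zeta\ge0$ satisfy
\begin{equation}\label{E:contr}
\|\mathcal F(\mv X)-\mv S_t\|_F\le\tfrac14\|\mv X-\mv S_t\|_F+\zeta\qquad\text{for all }\mv X .
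\end{equation}
Then one step of the iteration $\mv X\mapsto\mathcal T_r\mathcal F(\mv X)$ halves the error and adds at most $2\zeta+\eta$. Starting from $\mv 0$, the error is at most $4\zeta+3\eta$ after $O(\ln(N/\eta))$ steps.

In this way we compute matrices $\mv M_j\in\HH(\PP,r)$ with errors $\epsilon_j:=\|\mv M_j-\mv S_{t_j}\|_F$. For $j=0$, the map $\mathcal F(\mv X):=t_0^{-1}(\mv I-\mv A_{\HH}\mv X)$ satisfies \eqref{E:contr} with $t=t_0$ and $\zeta=\eta$. Hence $\epsilon_0\le7\eta$. Given $\mv M_j$ with $\epsilon_j\le1/t_0$, let $\mathcal F(\mv X):=\mv M_j(\mv I+\frac{t_j}{8}\mv X)$. The resolvent identity gives
\[
\mathcal F(\mv X)-\mv S_{t_{j+1}}=\tfrac{t_j}{8}\mv M_j(\mv X-\mv S_{t_{j+1}})+(\mv M_j-\mv S_{t_j})\big(\mv I+\tfrac{t_j}{8}\mv S_{t_{j+1}}\big).
\]
Since $\|\mv M_j\|_2\le2/t_j$, we obtain \eqref{E:contr} with $t=t_{j+1}$ and $\zeta=\frac87\epsilon_j$. Thus $\epsilon_{j+1}\le5\epsilon_j+3\eta$. By induction, $\epsilon_j\le8\cdot5^j\eta\le\epsilon/(2t_0)$ for all $j\le j_*$, and $\mv M:=\mv M_{j_*}$ has the required accuracy. In total we perform $O(\ln^2(N/\epsilon))$ of the operations in (H1).
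\end{proof}

\subsection{The lower bound}\label{S:lower}

Let $\LL=P(D)$ with $d_0\ge1$, and set $s:=k-m$ and $d_1:=d-d_0\ge1$. Fix a subspace $W$ of dimension $d_0$ and a unit vector $\nu\in\R^p$ with $\nu^TP|_W=0$. Choose orthonormal coordinates $x=(x',x'')\in\R^{d_1}\times\R^{d_0}$ in which $W=\{x'=0\}$. After a translation, a fixed cube $G=G'\times G''=[-5\rho,5\rho]^d$ lies in $Q$ and, in case (b), in $\Omega$. Fix functions
\[
\psi\in C_0^\infty(\{|x'|<\rho\})\ \text{ with }\int\psi=1,\qquad\chi\in C_0^\infty(\{|x'|<5\rho\})\ \text{ with }\chi=1\text{ on }\{|x'|\le4\rho\}.
\]
For $z\in G''$ and $u\in V$, we define the \emph{flux} in the sheet $\{x''=z\}$ by
\[
F_z(u):=\int_{\R^{d_1}}\chi(x')\,\nu^T(\LL u)(x',z)\,dx' .
\]
The next lemma says that the flux can be read off near the rim of the sheet, and that it can be produced by a source at the center.

\begin{lemma}\label{L:flux}
\leavevmode
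\begin{enumerate}
\item There are constant-coefficient operators $R_1,\dots,R_{d_1}$ of order $m-1$ such that
\[
F_z(u)=-\sum_{l=1}^{d_1}\int(\partial_l\chi)(x')\,(R_lu)(x',z)\,dx'\qquad\text{for all }u\in V .
\]
\item There is $v^0\in C^\infty(\R^d)^q$ with $(\LL v^0)(x',0)=\psi(x')\nu$ for all $x'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\nu^TP(0,\xi'')=0$, we can write $\nu^TP(\xi)=\sum_{l\le d_1}\xi_lR_l(\xi)$. Functions in $V$ are of class $C^m$, so (1) follows by integration by parts.

For (2), expand $P(\xi)=\sum_{|\beta|\le m}T_\beta(\xi')(\xi'')^\beta$, and let $T(\xi')$ be the matrix with $p$ rows that consists of all blocks $T_\beta(\xi')$. We claim that $T(\xi')$ has rank $p$ for $\xi'\ne0$. Otherwise $\tilde\nu^TT(\xi')=0$ for some $\tilde\nu\ne0$, so that $\tilde\nu^TP$ vanishes on $\xi'+W$. By homogeneity and continuity, it vanishes on $\R\xi'+W$. This contradicts the maximality of $d_0$. Hence \eqref{E:right}, used in $\R^{d_1}$, provides smooth functions $w_\beta$ with $\sum_\beta T_\beta(D')w_\beta=\psi\nu$. Take $v^0(x):=\sum_\beta w_\beta(x')(x'')^\beta/\beta!$.
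\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:lower}]
Let $\vartheta:=(2s-d_0)/(2k-d_0)\in(0,1)$ and $H:=C_2h^{\vartheta}$. The constant $C_2\ge1$ will be fixed in Step 3, and the implied constants up to that point do not depend on it. We take $h$ so small that $2h\le H\le\min\{1,\rho\}$. Let $z_1,\dots,z_K$ be the points of $H\Z^{d_0}\cap[-\rho,\rho]^{d_0}$, so that $K\eqsim H^{-d_0}$. In case (a), the node set is
\begin{equation}\label{E:grid}
(2h\Z^{d_1}\cap G')\times\{z_1,\dots,z_K\}.
\end{equation}
Its separation distance is $h$, and $N\gtrsim1/h$, so the balance condition holds.

We treat both cases together. In case (a), let $\varsigma_j$ be the Dirac measure at $z_j$, and set $n_0:=h^{-d_1}$. In case (b), let $\varsigma_j$ be the uniform probability measure on $z_j+H[-\frac14,\frac14]^{d_0}$, and set $n_0:=h^{-d_1}(H/h)^{d_0}$. Define
\[
\mv F(u):=\Big(\int F_z(u)\,d\varsigma_j(z)\Big)_{j=1}^K\in\R^K,\qquad\mathfrak m:=\sum_{j=1}^K(dx'|_{G'})\otimes\varsigma_j .
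\]
In both cases, balls of radius $O(h)$ have $\mathfrak m$-measure $O(1/n_0)$.

\emph{Step 1: a sampling inequality.} We claim that
\begin{equation}\label{E:samp}
\|\mv F(u)\|_2\lesssim n_0^{-1/2}\big(\|E_Nu\|_2+h^{s-d/2}\|u\|_a\big)\qquad\text{for all }u\in V .
\end{equation}
Let $x\in\supp\mathfrak m$. For small $h$, there are weights of bounded $\ell^1$-norm, attached to the nodes in $B(x,Ch)$, that reproduce the value at $x$ of every polynomial of degree less than $s$. This is the local polynomial reproduction of \cite[Theorem 3.14]{Wen05}. We apply it in the cube $G'\times\{z_j\}$ that contains $x$ in case (a), and in $G$ in case (b). By the Bramble--Hilbert lemma and Sobolev's inequality on $B(x,Ch)$, the function $g:=\nu^T\LL u$ satisfies
\[
|g(x)|^2\lesssim\sum_{x_n\in B(x,Ch)}|\lambda_n(u)|^2+h^{2s-d}|g|^2_{H^s(B(x,Ch))} .
\]
Integrating with respect to $\mathfrak m$ gives \eqref{E:samp}, because $\|\mv F(u)\|_2^2\lesssim\int|g|^2\,d\mathfrak m$.

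\emph{Step 2: prescribing the fluxes.} Let $\kappa\in C_0^\infty((-\frac12,\frac12)^{d_0})$ equal $1$ on $[-\frac14,\frac14]^{d_0}$. The functions $\kappa_j(x''):=\kappa((x''-z_j)/H)$ have disjoint supports. For $\mv y\in\R^K$, set $g_{\mv y}(x):=\psi(x')\sum_j\mv y_j\kappa_j(x'')$. We construct $v_{\mv y}\in V$, depending linearly on $\mv y$, such that
\begin{equation}\label{E:vy}
\LL v_{\mv y}=g_{\mv y}\nu\ \text{ at all nodes and on }\supp\mathfrak m,\qquad\|v_{\mv y}\|_a\lesssim H^{d_0/2-k}\|\mv y\|_2 .
\end{equation}
Let $\kappa_Q\in C_0^\infty(\R^d)$ equal $1$ near $Q$. In case (a), take
\[
v_{\mv y}(x):=\kappa_Q(x)\sum_j\mv y_j\,\kappa_j(x'')\,v^0(x',x''-z_j).
\]
Then \eqref{E:vy} follows from Lemma~\ref{L:flux}(2), since $\kappa_j=1$ near $z_j$. In case (b) we may assume $\nu=1$. Pick a nonzero entry of the row $P$, with fundamental solution $\mathfrak e$ as in Section~\ref{S:solv}. Let the corresponding component of $v_{\mv y}$ be $\kappa_Q\,(\mathfrak e*g_{\mv y})$, and let the others vanish. Then $\LL v_{\mv y}=g_{\mv y}$ on $Q$. As convolution commutes with derivatives, $\|v_{\mv y}\|_a\lesssim\|g_{\mv y}\|_{H^k(\R^d)}\lesssim H^{d_0/2-k}\|\mv y\|_2$.

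Put $\mv f_{\mv y}:=E_Nv_{\mv y}$ and
\[
J:=\{n\,|\,|x_n'|<\rho\},\qquad I:=\{n\,|\,|x_n'|\ge3\rho\}.
\]
By \eqref{E:vy}, we have $\mv F(v_{\mv y})=\mv y$, and $\mv f_{\mv y}$ is supported in $J$. The support of each function $\psi\kappa_j$ contains $O(n_0)$ nodes, so $\|\mv f_{\mv y}\|_2\lesssim n_0^{1/2}\|\mv y\|_2$.

\emph{Step 3: an approximate inverse reproduces the fluxes.} The function $u_{\mv y}:=\Phi\mv A^{-1}\mv f_{\mv y}$ is an $a$-orthogonal projection of $v_{\mv y}$, and $E_N(u_{\mv y}-v_{\mv y})=\mv 0$. Since $n_0\ge h^{-d_1}$, the bounds \eqref{E:samp} and \eqref{E:vy} give
\[
\|\mv F(u_{\mv y})-\mv y\|_2\lesssim h^{s-d_0/2}H^{d_0/2-k}\|\mv y\|_2=C_2^{d_0/2-k}\|\mv y\|_2 .
\]
Fix $C_2$ so that the left-hand side is at most $\frac14\|\mv y\|_2$.

Now let $\mv M\in\HH(\PP,r)$ satisfy $\|\mv I-\mv A\mv M\|_2<\epsilon_0\le1$. Put $\mv c_{\mv y}:=\mv M\mv f_{\mv y}$ and $\mv d:=\mv A\mv c_{\mv y}-\mv f_{\mv y}$. The difference $\Phi\mv c_{\mv y}-u_{\mv y}=\Phi\mv A^{-1}\mv d$ has the data $\mv d$. By Lemma~\ref{L:dual}(3), its norm is $O(h^{d/2-s}\|\mv d\|_2)$. Therefore \eqref{E:samp} yields
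\[
\|\mv F(\Phi\mv c_{\mv y}-u_{\mv y})\|_2\lesssim n_0^{-1/2}\|\mv d\|_2\lesssim\epsilon_0\|\mv y\|_2 .
\]
For a sufficiently small constant $\epsilon_0$, we conclude that
\begin{equation}\label{E:inj}
\|\mv F(\Phi\mv c_{\mv y})\|_2\ge\tfrac12\|\mv y\|_2\qquad\text{for all }\mv y\in\R^K .
\end{equation}
We also note that $\|\mv c_{\mv y}\|_2\le2\|\mv A^{-1}\|_2\|\mv f_{\mv y}\|_2\lesssim h^{-2k}\|\mv y\|_2$.

\emph{Step 4: counting ranks.} Let $\mv B\in\R^{K\times N}$ have the columns $\mv F(\phi_n)$. Splitting the columns into $I$ and its complement $I^c$, we get
\[
\mv F(\Phi\mv c_{\mv y})=\mv B_I\,\mv M|_{I\times J}\,(\mv f_{\mv y}|_J)+\mv B_{I^c}\,(\mv c_{\mv y}|_{I^c}).
\]
A block of $\PP$ that meets $I\times J$ involves two nodes at distance at least $2\rho$. Unless it is the root, its father is inadmissible. So its cubes have diameter $\gtrsim\rho$, and there are only $O(1)$ such blocks. Each has rank at most $\max\{r,\sigma_{\mathrm{small}}\}$. Hence $\operatorname{rank}\mv M|_{I\times J}\le C_3r$.

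Let $n\in I^c$. By Lemma~\ref{L:flux}(1), the number $F_z(\phi_n)$ involves only derivatives of $\phi$ at points $(x'-x_n',z-x_n'')$ with $|x'-x'_n|\ge\rho$. By \eqref{E:phi}, the functions $z\mapsto F_z(\phi_n)$ are therefore holomorphic and uniformly bounded on a fixed complex neighborhood of $G''$. Approximate them on $G''$ by polynomials of degree less than $\lfloor K^{1/d_0}/2\rfloor$ in each variable. This shows that $\mv B_{I^c}$ differs entrywise by $O(\exp(-c'K^{1/d_0}))$, with $c'>0$, from a matrix $\tilde{\mv B}$ of rank at most $K/2$.

If $C_3r<K/2$, there is a unit vector $\mv y$ for which both $\mv M|_{I\times J}(\mv f_{\mv y}|_J)$ and $\tilde{\mv B}(\mv c_{\mv y}|_{I^c})$ vanish. Then \eqref{E:inj} gives
\[
1\lesssim(KN)^{1/2}h^{-2k}\exp(-c'K^{1/d_0}).
\]
This is false for small $h$, because $K$ grows like a positive power of $1/h$ and $N\lesssim h^{-d}$. We conclude that $r\gtrsim K\eqsim h^{-\vartheta d_0}\gtrsim N^{\vartheta d_0/d}=N^\theta$.
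\end{proof}

\begin{proof}[Proof of Corollary~\ref{C:iff}]
Item (1) implies (2) by Lemma~\ref{L:examples}(1), with $\Gamma=Q$, and Theorem~\ref{T:main}. If (2) holds, then $\|\mv A\|_2\lesssim N$ shows that $\|\mv I-\mv A\mv M\|_2\to0$ can be achieved on every balanced family with $r$ bounded by a power of $\ln N$. By Theorem~\ref{T:lower}(a), this forces $d_0=0$.
\end{proof}

\section{Examples}\label{S:examples}

We close with some concrete instances of the results.

\emph{Poisson's equation on a polyhedron.} Let $d=3$ and $k=4$. Then $\phi$ is a multiple of the Mat\'ern-$5/2$ kernel $(1+b|x|+b^2|x|^2/3)e^{-b|x|}$. Collocate $-\Delta$ in a Lipschitz polyhedron, and Dirichlet or Neumann conditions on its faces, at pairwise distinct nodes. The nodes may be graded algebraically towards the edges and corners, or be otherwise irregular within the balance condition. By Theorems~\ref{T:main} and~\ref{T:alg}, block rank $O(\ln^4(N/\epsilon))$ suffices for accuracy $\epsilon$, and the inverse can be computed to this accuracy in $N\operatorname{polylog}(N/\epsilon)$ operations.

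\emph{Curl-free and divergence-free kernels.} For $P(D)=\nabla$ with $d\ge2$, the matrix $\mv A$ is the interpolation matrix of the curl-free kernel $-\nabla\nabla^T\phi$, and $d_0=d-1$. The nodes \eqref{E:grid} lie on parallel lines, as for measurements along tracks. The exponent $\theta$ equals $4/9$ for $d=3$ and $k=4$, and it tends to $(d-1)/d$ as $k\to\infty$. For $P(D)=\operatorname{curl}$ in $\R^3$ and $P(D)=\nabla^\perp$ in $\R^2$, one obtains the divergence-free kernel $(-\Delta\,\mathrm{Id}+\nabla\nabla^T)\phi$ of \cite{NW94}, and $d_0=1$. Theorem~\ref{T:lower} makes no statement about quasi-uniform nodes for these overdetermined systems. In contrast, the symbol $\xi^T$ of the divergence is surjective, so data of the form $(\operatorname{div}u)(x_n)$ fall under Theorem~\ref{T:main}.

\emph{Hyperbolic operators.} For the wave operator in $d\ge2$ space-time variables we have $d_0=1$, and for the transport operator $\partial_1$ we have $d_0=d-1$. In both cases Theorem~\ref{T:lower}(b) applies to the matrix of the PDE conditions on every quasi-uniform family.

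\emph{The size of the exceptional set.} The bound $CR/\delta$ in Assumption~\ref{A:solv}(2) cannot be relaxed to $C(R/\delta)^{1+\tau}$ for any $\tau\in(0,1)$. To see this, let $d=2$, $\LL=\partial_1$ and $\Gamma_1=\EE=G'\times\mathcal C$, where $\mathcal C\subseteq[-\rho,\rho]$ is a self-similar Cantor set of dimension $\tau$. The relaxed covering bound holds, and Assumption~\ref{A:solv}(1) is satisfied with $w=0$. Now choose for $z_1,\dots,z_K$ an $H$-separated subset of $\mathcal C$ with $K\gtrsim H^{-\tau}$. In case (a), the proof of Theorem~\ref{T:lower} uses only that these points are $H$-separated and that $K$ grows like a power of $1/h$. It shows that a residual below $\epsilon_0$ requires $r\gtrsim K$, which is at least a positive power of $N$.

\begin{thebibliography}{CHOS21}

\bibitem[AFM21]{AFM21}
N.~Angleitner, M.~Faustmann, and J.~M. Melenk, \emph{$\HH$-inverses for RBF interpolation}, arXiv:2109.05763, 2021.

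\bibitem[BH03]{BH03}
M.~Bebendorf and W.~Hackbusch, \emph{Existence of $\HH$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients}, Numer. Math. \textbf{95} (2003).

\bibitem[CHOS21]{CHOS21}
Y.~Chen, B.~Hosseini, H.~Owhadi, and A.~M. Stuart, \emph{Solving and learning nonlinear PDEs with Gaussian processes}, J. Comput. Phys. \textbf{447} (2021).

\bibitem[COS25]{COS25}
Y.~Chen, H.~Owhadi, and F.~Sch\"afer, \emph{Sparse Cholesky factorization for solving nonlinear PDEs via Gaussian processes}, Math. Comp. \textbf{94} (2025).

\bibitem[Fas97]{Fas97}
G.~E. Fasshauer, \emph{Solving partial differential equations by collocation with radial basis functions}, Surface Fitting and Multiresolution Methods, Vanderbilt University Press, 1997.

\bibitem[FMP15]{FMP15}
M.~Faustmann, J.~M. Melenk, and D.~Praetorius, \emph{$\HH$-matrix approximability of the inverses of FEM matrices}, Numer. Math. \textbf{131} (2015), arXiv:1308.0499.

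\bibitem[FMP16]{FMP16}
M.~Faustmann, J.~M. Melenk, and D.~Praetorius, \emph{Existence of $\HH$-matrix approximants to the inverses of BEM matrices: the simple-layer operator}, Math. Comp. \textbf{85} (2016), arXiv:1311.5028.

\bibitem[FS98]{FS98}
C.~Franke and R.~Schaback, \emph{Convergence order estimates of meshless collocation methods using radial basis functions}, Adv. Comput. Math. \textbf{8} (1998).

\bibitem[GH03]{GH03}
L.~Grasedyck and W.~Hackbusch, \emph{Construction and arithmetics of $\HH$-matrices}, Computing \textbf{70} (2003).

\bibitem[Hac15]{Hac15}
W.~Hackbusch, \emph{Hierarchical Matrices: Algorithms and Analysis}, Springer, 2015.

\bibitem[HKT08]{HKT08}
W.~Hackbusch, B.~N. Khoromskij, and E.~E. Tyrtyshnikov, \emph{Approximate iterations for structured matrices}, Numer. Math. \textbf{109} (2008).

\bibitem[H\"or83]{Hor83}
L.~H\"ormander, \emph{The Analysis of Linear Partial Differential Operators II}, Springer, 1983.

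\bibitem[Ma23]{Ma23}
C.~Ma, \emph{A unified framework for multiscale spectral generalized FEMs and low-rank approximations to multiscale PDEs}, arXiv:2311.08761, 2023.

\bibitem[McL00]{McL00}
W.~McLean, \emph{Strongly Elliptic Systems and Boundary Integral Equations}, Cambridge University Press, 2000.

\bibitem[NW94]{NW94}
F.~J. Narcowich and J.~D. Ward, \emph{Generalized Hermite interpolation via matrix-valued conditionally positive definite functions}, Math. Comp. \textbf{63} (1994).

\bibitem[SSO21]{SSO21}
F.~Sch\"afer, T.~J. Sullivan, and H.~Owhadi, \emph{Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity}, Multiscale Model. Simul. \textbf{19} (2021), arXiv:1706.02205.

\bibitem[Wen05]{Wen05}
H.~Wendland, \emph{Scattered Data Approximation}, Cambridge University Press, 2005.

\bibitem[Wu92]{Wu92}
Z.~Wu, \emph{Hermite--Birkhoff interpolation of scattered data by radial basis functions}, Approx. Theory Appl. \textbf{8} (1992).

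\end{thebibliography}

\end{document}
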